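# Monotone biproportional apportionment within a constant of the fair shares in large houses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how close a biproportional apportionment method can stay to the fair shares if it must be monotone, that is, if additional votes in a region never cost a party a seat there. With $m$ regions and $n$ parties, every divisor method can miss a fair share by essentially $(m-1)(n-1)/2$ seats, however large the house. We show that, for positive votes and large houses, monotonicity costs only an absolute constant. There is a monotone and homogeneous method, defined on all positive vote matrices, whose error is bounded independently of $m$ and $n$ whenever the house satisfies an explicit size condition. The constants are far too large for practical use. A simpler monotone method for positive votes has error below $\min\{m,n\}-1$ when all fair shares are at least that large. If the region–party graph is planar, the fair shares can be rounded up or down monotonically, whatever their size. Finally, we prove the conjecture of Serafini and Simeone that strongly optimal apportionments with respect to regional quotas are monotone.

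*Key words:* electoral systems, biproportional apportionment, fair shares, monotonicity, network flows.

## 1 Introduction

In a biproportional electoral system the seat totals of the regions and of the parties are given, and the votes must be turned into a matrix of seats with these totals. If seats were divisible, the accepted answer would be the matrix of *fair shares*, obtained by scaling the rows and columns of the vote matrix. Since they are not, one looks for a method with two properties:

(i) (CLOSENESS) the seats of each party in each region are close to its fair share;

(ii) (MONOTONICITY) if a party gains votes in a region, all other data being unchanged, it does not lose seats there.

With a single region, the Largest Remainders rule has both. The impossibility theorem of Balinski and Young [4] does not apply, because it concerns a stronger form of monotonicity.

With several regions, the literature offers one family of methods for each property. The divisor methods of Balinski and Demange [2, 3] are monotone, but they may depart from the fair shares, see Mathieu and Verdugo [10]. The controlled rounding of Cox and Ernst [5] and the minimax method of Serafini and Simeone [11], applied to the fair shares, err by less than one seat. However, they come with no guarantee of monotonicity. Serafini and Simeone recommend the fair shares as targets, and regard the loss of some of the Balinski–Demange axioms as the main drawback of their method. They conjecture monotonicity when the targets are instead the regional quotas.

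It is therefore natural to ask how much closeness must be given up for monotonicity. For divisor methods the loss grows like the number $mn$ of cells, even when all shares are large (Theorem 1). We are not aware of any earlier monotone method with a smaller order of growth. Our main result is that, for large shares, the loss need not grow at all. More precisely:

- There are absolute constants $K$ and $T$ such that, on the positive vote matrices whose fair shares are all at least $T$, some monotone method has error at most $K$ (Theorem 4).
- There is a monotone method on *all* positive vote matrices which has error at most $K$ whenever the house is large in the sense of Theorem 5. For any fixed positive votes, this condition is met once the seat totals are multiplied by a large enough factor.
- An elementary monotone method for positive votes has error below $\min\{m,n\}-1$ when all shares are at least that large (Theorem 3).
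- If the pairs (region, party) that may have votes form a planar graph, some monotone method has error below one whenever the fair shares exist (Theorem 2).
- The conjecture of Serafini and Simeone on regional quotas is true (Theorem 6).

The methods in the first four items are also homogeneous. We do not settle whether a constant error is possible when some shares are small.

The idea behind the constant bound is as follows. We express the fair shares through $2\times2$ seat exchanges, so that each cell takes part in at most 16 of them, and we round the coefficient of each exchange. This preserves the totals but destroys monotonicity. To restore it, each exchange reads the votes of *its own four cells* only on a grid, while it reads all other votes exactly. The seats of a cell then react to its votes only at grid points, where the gain exceeds the rounding noise. Since an exchange misreads only four cells, the errors do not accumulate. Keeping a claimant's own report out of the computation of its share is a familiar device in impartial division [6].

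Sec. 2 fixes the notation and Sec. 3 deals with divisor methods. The two elementary constructions are in Sec. 4. The constant bound is proved in Sec. 5, and the method is extended to all positive matrices in Sec. 6. Sec. 7 settles the conjecture, and Sec. 8 compares the methods.

## 2 Fair shares and monotone methods

The regions are numbered $0,\dots,m-1$ and the parties $0,\dots,n-1$, with $m,n\ge2$. A pair $(i,j)$ is a *cell*, and cells are denoted by $e,f,g$. The positive integers $r_i$ and $p_j$, with $\sum_i r_i=\sum_j p_j=H$, are the *totals*. Given a vote matrix $V$, an *apportionment* is a nonnegative integer matrix with row sums $r_i$ and column sums $p_j$ which vanishes wherever $V$ does.

The *fair shares* are the matrix $q_{ij}=\lambda_i v_{ij}\mu_j$, with positive multipliers, that has the given totals. They are unique when they exist, and they exist whenever $V$ is positive [2, 3]. The *error* of $x$ is $\max_e|x_e-q_e|$.

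For fixed totals, a *method* assigns one apportionment $x(V)$ to each matrix of its domain.

**Definition 1.** A method is *monotone* if $x_e(V')\ge x_e(V)$ whenever $V$ and $V'$ are in its domain and differ only in that $v'_e>v_e$. It is *homogeneous* if it is invariant under positive scalings of the rows and columns of $V$.

For positive $V$ we measure the size of the house by

$$\omega(V):=\frac{\min_{ij} r_ip_j}{H\,\chi(V)},\qquad\text{where}\quad \chi(V):=\max_{i,j,k,l}\frac{v_{il}\,v_{kj}}{v_{ij}\,v_{kl}}.$$

Multiplying the totals by a common factor multiplies $\omega$ by that factor. Summing $\chi\, q_{ij}q_{kl}\ge q_{il}q_{kj}$ over $k$ and $l$ gives

$$q_e\ge\omega(V)\qquad\text{for all } e. \tag{1}$$

Let $\mathcal Z$ be the space of matrices with zero row and column sums. A *cycle* is a matrix with entries alternately $+1$ and $-1$ along a simple cycle of the complete bipartite region–party graph, and zero elsewhere. By flow decomposition [1], every $d\in\mathcal Z$ is a positive combination of cycles *conforming* to $d$. This means that their nonzero entries have the signs of the corresponding entries of $d$.

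Put $w_e:=\ln v_e$ on the cells with positive votes, and $F(y):=\sum_e y_e(\ln y_e-1)$. For $b\ge0$, let $y^b$ minimize $F(y)-w\cdot y$ among the real matrices with the given totals that are at least $b$ on these cells and zero elsewhere. We use $y^b$ only when such matrices exist. It is invariant under row and column scalings, and the optimality conditions give $y^0=q$ when the fair shares exist. Part (a) below is an instance of the ripple theorems of Granot and Veinott [7].

**Lemma 1.** *(a) If $w_e$ increases, $y^b$ changes by a nonnegative combination of cycles having entry $+1$ in $e$. In particular, no entry changes by more than $y^b_e$ does, and the other entries in the row and column of $e$ do not increase.*

*(b) For positive $V$, one has $\max_e|y^b_e-q_e|\le\sum_g(b-q_g)^+$.*

*Proof.* (a) Let $y,y'$ be the minimizers for the old and new data $w,w'$, and let the cycle $C$ conform to $y'-y$. For small $\eta>0$, both $y+\eta C$ and $y'-\eta C$ are feasible. By strict convexity,

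$$F(y+\eta C)+F(y'-\eta C)<F(y)+F(y').$$

Together with the optimality of $y$ and $y'$, this gives $(w'-w)\cdot C>0$. Hence $C_e=1$.

(b) Let $C$ conform to $y^b-q$. The same argument with $w'=w$ shows that $y^b-\eta C$ is infeasible for all small $\eta>0$. So there is a cell $g$ with $C_g=1$ and $y^b_g=b>q_g$. Therefore the weights in a conforming decomposition of $y^b-q$ add up to at most $\sum_g(b-q_g)^+$. ∎

## 3 The error of divisor methods

A divisor method is given by strictly increasing signposts $\sigma(a)\in[a,a+1]$, $a=0,1,\dots$, with the convention $\sigma(-1)=0$. It selects the apportionments $x$ for which there are positive multipliers with

$$\sigma(x_{ij}-1)\le\lambda_iv_{ij}\mu_j\le\sigma(x_{ij}). \tag{2}$$

**Theorem 1.** *For every divisor method, all $m,n\ge2$ and every $E<(m-1)(n-1)/2$, there are instances with positive votes and arbitrarily large $\omega$ on which the selected apportionment is unique and has error greater than $E$.*

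*Proof.* Call *border cells* those in row 0 or column 0, and *inner cells* the others. Take a large integer $a$ and a small $\eta>0$. If $\sigma(a)\ge a+\frac12$, give each inner cell $\bar x:=a$ seats and $\bar v:=a+\frac12-\eta$ votes. Otherwise give it $\bar x:=a+1$ seats and $\bar v:=a+\frac12$ votes. Give each border cell $b$ seats and $b'$ votes, where $\sigma(b-1)<b'<\sigma(b)$. The totals are those of this seat matrix $x$.

Then (2) holds strictly with unit multipliers. Suppose that another apportionment $x'$ satisfied (2), with multipliers $\lambda,\mu$. On a cycle conforming to $x'-x$ we would have $\lambda_i\mu_j>1$ in the positive cells and $\lambda_i\mu_j<1$ in the negative ones. This is impossible, since the products over the two sets of cells coincide. Hence $x$ is unique.

Now consider the matrix with value $c$ in the inner cells and, for $i,j\neq0$,

$$q_{i0}=b-(n-1)(c-\bar x),\qquad q_{0j}=b-(m-1)(c-\bar x),\qquad q_{00}=b+(m-1)(n-1)(c-\bar x).$$

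It has the right totals. If it is positive, it is a scaling of $V$ exactly when $c=\bar v\,q_{i0}q_{0j}/(b'q_{00})$. As $b\to\infty$, the right-hand side tends to $\bar v$ uniformly for $|c-\bar v|\le\eta$. So for large $b$ the equation has a solution in this interval, and the error in cell $(0,0)$ is at least $(m-1)(n-1)(\frac12-2\eta)$.

Finally, for large $b$ we have $\chi=b'/\bar v$ and $r_ip_j/H\ge b/(mn)$. Hence $\omega\ge a/(2mn)$. ∎

## 4 Rounding along cycles

All our constructions start from a fixed integer matrix $x^\circ$ with the given totals. They express $q-x^\circ$ through seat exchanges and round the coefficients. In two cases Lemma 1 alone yields monotonicity.

– **Planar graphs.** Let $G$ be the bipartite graph of the cells in which votes are allowed. For example, $G$ is planar when there are only two parties or only two regions.

**Theorem 2.** *Let $G$ be planar. On the vote matrices supported in $G$ that have fair shares, there is a monotone and homogeneous method with $\lfloor q_e\rfloor\le x_e\le\lceil q_e\rceil$ for all $e$.*

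*Proof.* If the domain is nonempty, the integrality theorem for flows allows us to choose $x^\circ$ supported in $G$. Draw $G$ in the plane, with its edges directed from regions to parties. As in [8], the circulation $q-x^\circ$ has a unique face potential $\varphi$, vanishing on the outer face, such that

$$q_e-x^\circ_e=\varphi(\text{left of }e)-\varphi(\text{right of }e).$$

Define $x-x^\circ$ by the same formula with $\lfloor\varphi\rfloor$ in place of $\varphi$. This is again a circulation, and $|x_e-q_e|<1$. So $x$ is an apportionment within the stated bounds, and it depends only on $q$.

The potential of a cycle is zero outside the cycle and constant inside. If $C_e=1$, its values on the left and right of $e$ are therefore $(1,0)$ or $(0,-1)$. By Lemma 1(a), increasing a positive $v_e$ cannot lower $\varphi$ on the left of $e$, or raise it on the right. Hence $x_e$ does not decrease. If $v_e=0$, then $x_e=0$ and there is nothing to prove. ∎

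– **Pairs of rows.** From here to the end of Sec. 6 the votes are positive, and $L:=\min\{m,n\}-1$. Transposing if necessary, assume $m\le n$.

Let $y$ be a real matrix with the given totals, and let $d_i$ be row $i$ of $y-x^\circ$. Since $\sum_k d_k=0$, we have $d_i=\sum_{k\ne i}(d_i-d_k)/m$. For $i<k$, round the vector $(d_i-d_k)/m$ to an integer vector $a^{ik}$ with sum zero by Largest Remainders, breaking ties in favour of smaller indices. Put $a^{ki}:=-a^{ik}$, and let $R(y)$ be the matrix with rows

$$x^\circ_i+\sum_{k\ne i}a^{ik}.$$

**Lemma 2.** *The integer matrix $R(y)$ has the given totals, and $|R(y)_e-y_e|<L$ for all $e$. If $y'-y$ is a nonnegative combination of cycles with entry $+1$ in $e$, then $R(y')_e\ge R(y)_e$.*

*Proof.* The first sentence is immediate from the construction.

Let $a,a'$ be the roundings of two vectors $\alpha,\alpha'$ with sum zero, and suppose that component $j$ of $\alpha'-\alpha$ is a largest one. We claim that $a'_j\ge a_j$. Otherwise $a'_l>a_l$ for some $l$. The rounding rule gives

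$$(a_j-\alpha_j)-(a_l-\alpha_l)\le1,\qquad (a'_l-\alpha'_l)-(a'_j-\alpha'_j)\le1.$$

Equality requires $j<l$ in the first case and $l<j$ in the second. But the two left-hand sides add up to at least 2, a contradiction.

Now let $e=(i,j)$ and $\Delta=y'_e-y_e$, and fix $k\neq i$. Component $j$ of $d_i-d_k$ grows by at least $\Delta$, because $y_{kj}$ does not increase. Any other component $l$ grows by at most $\Delta$, because $y_{il}$ does not increase and $y_{kl}$ drops by at most $\Delta$. By the claim, $a^{ik}_j$ does not decrease. (For $k<i$, apply the claim to $a^{ki}$ with the old and new data exchanged.) ∎

**Theorem 3.** *If $r_i\ge nL$ and $p_j\ge mL$ for all $i,j$, then $V\mapsto R(y^L)$ is a monotone and homogeneous method on all positive vote matrices. Its error is less than $L+\sum_g(L-q_g)^+$. In particular, it is less than $L$ when all fair shares are at least $L$.*

*Proof.* The assumption on the totals ensures that $y^L$ exists, and $R(y^L)\ge0$ by Lemma 2. The rest follows from Lemmas 1 and 2. ∎

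## 5 An absolute error bound

Let $K:=1.4\cdot10^7$ and $T:=10^{12}$. We have not tried to optimize these values.

**Theorem 4.** *For all $m,n$ and all totals, there is a monotone and homogeneous method with error at most $K$, defined on the positive vote matrices whose fair shares are all at least $T$.*

If $\min\{m,n\}\le17$, the method $R(q)$ will do. So we assume $m,n\ge18$.

– **A sparse family of exchanges.** A *square* is a cycle with four cells.

**Lemma 3.** *There are squares $u_k$ and linear functionals $z_k$ on $\mathcal Z$ such that:*

*(a) $d=\sum_kz_k(d)\,u_k$ for every $d\in\mathcal Z$;*

*(b) every cell lies in at most 16 of the squares, counted with multiplicity;*

*(c) $|z_k(C)|\le6$ for every cycle $C$, of any length.*

*Proof.* On the regions, consider the generalized de Bruijn digraph [9], whose arcs are $i\to2i$ and $i\to2i+1 \pmod m$. Every node has two outgoing and two incoming arcs. Let $P$ be the transition matrix of the random walk on it. Then

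$$P^t_{li}=2^{-t}\,\bigl|\{b:\ 0\le b<2^t,\ 2^tl+b\equiv i \bmod m\}\bigr|\le \frac1m+2^{-t}.$$

Each column of $P^t$ has sum one, because $2^tl+b$ runs once through $0,\dots,2^tm-1$. Hence

$$\sum_l\Bigl(P^t_{li}-\frac1m\Bigr)^2=\sum_l(P^t_{li})^2-\frac1m\le2^{-t}.$$

For an arc $a$ with tail $i$, let $\partial a$ be the unit vector of its tail minus that of its head. Let $\rho_a$ be the vector with components $\frac12\sum_{t\ge0}(P^t_{li}-\frac1m)$, for $l=0,\dots,m-1$. Then

$$\|\rho_a\|_2\le\frac1{2(1-2^{-1/2})}<\sqrt3.$$

If the vector $y$ has sum zero, then $\pi^\top:=\sum_{t\ge0}y^\top P^t$ converges, and $\pi_i/2=\rho_a\cdot y$ for the arcs $a$ leaving $i$. The identity $y^\top=\pi^\top-\pi^\top P$ now reads

$$y=\sum_a(\rho_a\cdot y)\,\partial a. \tag{3}$$

Loops contribute nothing and are discarded. Make the same construction on the parties. For each pair $k=(a,a')$ consisting of a region arc and a party arc, set

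$$u_k:=\partial a\,(\partial a')^\top,\qquad z_k(d):=\rho_a^\top d\,\rho_{a'}.$$

Applying (3) to the columns and then to the rows of $d$ gives (a). Part (b) holds because every node meets at most four arcs. A cycle is a difference of two partial permutation matrices, so its operator norm is at most 2. This gives (c). ∎

We write $S_k$ for the set of the four cells of $u_k$.

– **Sensitivity of the fair shares.** By the implicit function theorem, $q$ is a smooth function of $w$. Put

$$D^e:=\frac{\partial q}{\partial w_e}\in\mathcal Z,\qquad s_e:=D^e_e.$$

The next lemma rests on standard facts about electrical networks, here with conductances $q_g$.

**Lemma 4.** *For all $e,f,k$:*

*(a) $\frac14\min_gq_g\le s_e\le q_e$;*

*(b) $|\ln s_e(w)-\ln s_e(w')|\le\|w-w'\|_1$;*

*(c) $|z_k(D^e)|\le6s_e$ and $|z_k(\partial D^e/\partial w_f)|\le6\sqrt{s_es_f}$.*

*Proof.* Since $\ln q-w$ is a sum of a row term and a column term, it is orthogonal to $\mathcal Z$. Differentiating, we get

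$$\sum_g\frac{D^e_g\,d_g}{q_g}=d_e\qquad\text{for all }d\in\mathcal Z. \tag{4}$$

In particular, $\sum_g(D^e_g)^2/q_g=s_e$. By the Cauchy–Schwarz inequality,

$$\frac1{s_e}=\min\Bigl\{\sum_g\frac{d_g^2}{q_g}:\ d\in\mathcal Z,\ d_e=1\Bigr\}. \tag{5}$$

The term $g=e$ gives the upper bound in (a). Taking for $d$ any square through $e$ gives the lower bound.

If a cycle $C$ conforms to $D^e$, then (4) says that $\sum_{g:\,C_g\neq0}|D^e_g|/q_g=C_e$. Hence $C_e=1$. Every nonzero entry of $D^e$ lies on such a cycle, so $|D^e_g|\le q_g$ for all $g$. Thus each $\ln q_g$ is 1-Lipschitz in the $\ell_1$ norm of $w$, and (b) follows from (5).

Moreover, $D^e$ is a positive combination of cycles of total weight $s_e$. With Lemma 3(c), this gives the first bound in (c).

For the second bound, differentiate (4) with respect to $w_f$:

$$\sum_g\frac{\partial D^e_g}{\partial w_f}\,\frac{d_g}{q_g}=\sum_g\frac{D^e_gD^f_g}{q_g^2}\,d_g\qquad\text{for all }d\in\mathcal Z.$$

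Comparison with (4) shows that $\partial D^e/\partial w_f=\sum_g(D^e_gD^f_g/q_g^2)\,D^g$. Since $|z_k(D^g)|\le6s_g\le6q_g$, we obtain

$$|z_k(\partial D^e/\partial w_f)|\le6\sum_g\frac{|D^e_gD^f_g|}{q_g}\le6\sqrt{s_es_f}.\qquad∎$$

– **The method.** Distances between regions, and between parties, are measured in the graphs of Lemma 3, ignoring directions. For $e=(i,j)$, let $N(e)$ consist of the cells whose region is within distance one of $i$ and whose party is within distance one of $j$. Then $|N(e)|\le25$, the relation $f\in N(e)$ is symmetric, and $S_k\subseteq N(e)$ whenever $e\in S_k$.

A ball of radius two has at most 17 nodes. So for each region $i$ we can fix a region $i^*$ at distance at least three, and likewise a party $j^*$ for each party $j$. For $e=(i,j)$ put

$$\gamma_e:=w_{ij}-w_{i^*j}-w_{ij^*}+w_{i^*j^*}.$$

This measures the votes of $e$ in a way that is invariant under scalings. By the choice of $i^*$ and $j^*$,

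$$\text{if } e,g\in N(f)\text{ and }g\ne e,\text{ then }\gamma_g\text{ does not depend on }w_e. \tag{6}$$

Let $B:=1000$ and $\varepsilon:=1/B$. The method uses a coarse grid of mesh $\varepsilon$ and, for each cell, a fine grid whose mesh is worth about 40 seats.

1. For each cell $f$, let $t_f\in[0,\varepsilon)$ be the residue of $\gamma_f$ modulo $\varepsilon$.

2. Obtain $\bar w^f$ from $w$ by subtracting $t_g$ from $w_g$ for every $g\in N(f)$. The fine mesh of $f$ is $\delta_f:=40/s_f(\bar w^f)$.

3. Define the *lag* of $f$ by
$$h_f:=t_f-\delta_f\Bigl\lfloor\frac{\min\{t_f,\ \varepsilon-B\delta_f\}}{\delta_f}\Bigr\rfloor.$$

4. For each square $k$, obtain $w^k$ from $w$ by subtracting $h_f$ from $w_f$ for the four cells $f\in S_k$.

5. Let $c_k:=\lfloor z_k(q(w^k)-x^\circ)+\frac12\rfloor$, and output $x:=x^\circ+\sum_kc_ku_k$.

The minimum in Step 3 makes a cell save up about $B$ fine steps, and take them all at once at the next coarse grid point. This will pay for the fact that the fine grids of its neighbours change at that point.

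The matrix $x$ is integral and has the given totals. It is invariant under scalings of $V$, since $\gamma$, $q$ and $s$ are.

– **The error.** Let $T_0:=9\cdot10^{11}$. In the next lemma $q$, $s$ and $D$ are evaluated at $w$.

**Lemma 5.** *Suppose that all fair shares are at least $T_0$. Then, for all cells $e$ and $f$,*

$$36\le s_f\delta_f\le44,\qquad B\delta_f<\varepsilon, \tag{7}$$

$$h_f=(t_f-\varepsilon+B\delta_f)^++\xi_f\delta_f\quad\text{with }0\le\xi_f<1, \tag{8}$$

$$x_e=q_e-s_eh_e-\sum_{k:\,e\in S_k}\ \sum_{f\in S_k\setminus\{e\}}(u_k)_e\,z_k(D^f)\,h_f+\theta_e\quad\text{with }|\theta_e|\le16. \tag{9}$$

*Moreover, $|x_e-q_e|\le K$.*

*Proof.* By Lemma 4(a), $s_f\ge T_0/4$. Since $\|\bar w^f-w\|_1\le25\varepsilon$, Lemma 4(b) gives (7). Formula (8) restates Step 3. It implies

$$0\le s_fh_f\le44(B+1)<45000.$$

Also $h_f\le t_f<\varepsilon$. Hence, on the segment from $w$ to $w^k$, each $s_f$ is at most $1.1$ times its value at $w$. By Lemma 4(c), the remainder in the first-order Taylor expansion of $z_k(q-x^\circ)$ along this segment has absolute value at most

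$$\frac12\cdot6\cdot1.1\,\Bigl(\sum_{f\in S_k}h_f\sqrt{s_f}\Bigr)^2\le3.3\cdot\frac{16\cdot45000^2}{T_0/4}<\frac12.$$

Therefore $c_k$ differs by at most one from $z_k(q-x^\circ)-\sum_{f\in S_k}h_f\,z_k(D^f)$.

Multiply by $(u_k)_e$ and sum over the at most 16 squares containing $e$. By Lemma 3(a), the first terms add up to $q_e-x^\circ_e$, and the terms with $f=e$ add up to $-h_eD^e_e=-s_eh_e$. This is (9).

The double sum in (9) has at most 48 terms, and $|z_k(D^f)|\le6s_f$. Thus

$$|x_e-q_e|\le(1+288)\cdot45000+16<K.\qquad∎$$

*Proof of Theorem 4.* By Lemma 5, $x$ is nonnegative and has error at most $K$ on the stated domain. It remains to prove monotonicity.

Let $w$ and $w'$ be in the domain and differ only in that $w'_e>w_e$. If $q_e(w')-q_e(w)\ge2K$, the error bound already gives $x_e(w')\ge x_e(w)$. Otherwise, by Lemma 1(a), all fair shares exceed $T-2K>T_0$ on the whole segment from $w$ to $w'$. So Lemma 5 applies throughout the segment.

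Move along the segment, increasing $w_e$. The residue $t_e$ grows at unit rate and returns to zero whenever it reaches $\varepsilon$. We call such a point a *reset*. Let $f\in N(e)$. By (6), $t_g$ is constant on the segment for every $g\in N(f)\setminus\{e\}$. Between resets, $w_e-t_e$ is constant too. Therefore, between resets:

- $\bar w^f$ and $\delta_f$ are constant for all $f\in N(e)$;
- $h_f$ is constant for all $f\in N(e)\setminus\{e\}$;
- $w_e-h_e$ is a right-continuous step function with jumps of size $\delta_e$, which we call *fine steps*.

It follows that the matrices $w^k$ with $e\in S_k$ change only at fine steps and resets. These matrices determine $x_e$. So $x_e$ is a right-continuous step function with finitely many jumps, and it suffices to check that no jump is negative.

At a fine step or a reset, denote left limits by a superscript $-$. The quantities $q$, $s$ and $D$ are continuous, so (9) gives

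$$x_e-x_e^-\ \ge\ s_e(h_e^--h_e)-288\max_{f\in N(e)\setminus\{e\}}s_f\,|h_f^--h_f|-32. \tag{10}$$

*At a fine step*, $h_e^--h_e=\delta_e$ and the maximum in (10) vanishes. By (7), $x_e-x_e^-\ge36-32>0$.

*At a reset*, $h_e=0$, while (8) gives $h_e^-\ge B\delta_e^-$. By (7), the first term of (10) is at least $36000$.

For $f\in N(e)\setminus\{e\}$, the residue $t_f$ is unchanged, and $\bar w^f$ moves by $\varepsilon$ in the single cell $e$. Put $\hat\delta_f:=\max\{\delta_f,\delta_f^-\}$. Lemma 4(b) gives $|\delta_f-\delta_f^-|\le\varepsilon\hat\delta_f$. Then, by (8),

$$|h_f^--h_f|\le B\,|\delta_f-\delta_f^-|+\hat\delta_f\le2\hat\delta_f.$$

By (7), the maximum in (10) is at most 88. Hence

$$x_e-x_e^-\ge36000-288\cdot88-32>0.\qquad∎$$

## 6 A method for all positive vote matrices

A method should give an answer also outside the domain of Theorem 4. One cannot simply switch to another monotone method there, since a party might lose seats at the switch. We therefore accompany the switch by an exchange in favour of the cell that causes it.

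**Theorem 5.** *For all $m,n$ and all totals, there is a monotone and homogeneous method on all positive vote matrices whose error is at most $K$ whenever*

$$\omega(V)\ge T+2\min\{m,n\}.$$

*Proof.* Let $U:=T+2\min\{m,n\}$ and $W:=\min_{ij}r_ip_j/H$. If $W<U$, no matrix satisfies the condition, because $\chi\ge1$. Any monotone and homogeneous method then works, for instance a constant one. So assume $W\ge U$.

Give the zero matrix the score 0. Give each square $C$ the score $w\cdot C-\ln(W/U)$. Here all squares are allowed, with both orientations. Let $o(w)$ be a matrix of highest score, with ties broken by a fixed order in which zero comes first. Then $o$ is invariant under scalings. Also, $o(w)=0$ exactly when $\chi(V)\le W/U$, that is, when $\omega(V)\ge U$.

Suppose that increasing $w_e$ changes $o$ from $C$ to $C'\neq C$. Comparing the scores at the two points gives $C'_e\ge C_e$. Equality would make $C$ and $C'$ tie at both points, contrary to the fixed order. Thus

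$$\text{whenever an increase of } w_e \text{ changes } o, \text{ the entry } o_e \text{ grows by at least one.} \tag{11}$$

Put $J:=K+L$ and $b:=J+L\le U$. The matrix $y^b$ exists, since the matrix $(r_ip_j/H)$ is feasible. Define

$$\tilde x(w):=R(y^b(w))+J\,o(w).$$

This is an apportionment, because all entries of $R(y^b)$ exceed $b-L=J$. It is monotone by Lemmas 1 and 2 and by (11).

Our method outputs $\tilde x(w)$ when $o(w)\neq0$. When $o(w)=0$, all fair shares are at least $U$ by (1), and we output the apportionment of Theorem 4. In this case $y^b=q$, so the output differs from $\tilde x(w)=R(q)$ by less than $K+L=J$ in each cell.

Consider an increase of $w_e$. If the same rule is used before and after it, monotonicity is already known. Otherwise $o$ changes, and $\tilde x_e$ grows by at least $J$ by (11). The output equals $\tilde x$ at one of the two points and is within $J$ of it at the other. Hence its entry in $e$ does not decrease. ∎

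## 7 Regional quotas

In this section zero votes are allowed, provided that each region has some votes. The targets are the *regional quotas* $\hat q_{ij}:=r_iv_{ij}/\sum_lv_{il}$, and the error of a cell is $\tau_g(x):=|x_g-\hat q_g|$.

Following [11], an apportionment $x$ is *strongly optimal* if there is no pair of a cell $g$ and an apportionment $y$ such that

$$\tau_g(y)<\tau_g(x)\qquad\text{and}\qquad\tau_f(y)\le\max\{\tau_f(x),\tau_g(x)\}\ \text{ for all } f.$$

It is an *unordered lexico minimum* if its list of errors, sorted in nonincreasing order, is lexicographically smallest. We treat the two notions separately, so that no assumption about ties is needed.

**Theorem 6.** *Let $V'$ be obtained from $V$ by increasing $v_e$, the totals being unchanged. Let $x$ and $x'$ be apportionments for $V$ and $V'$. If, with respect to their regional quotas, both are strongly optimal or both are unordered lexico minima, then $x'_e\ge x_e$.*

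*Proof.* Suppose that $x'_e<x_e$. Then $v_e>0$, so $V$ and $V'$ have the same zeros. Choose a cycle $C$ conforming to $x'-x$ with $C_e=-1$. Both $x+C$ and $x'-C$ are apportionments. On the cells of $C$ put

$$\alpha_g:=C_g(x_g-\hat q_g)+\tfrac12,\qquad\alpha'_g:=C_g(x'_g-\hat q'_g)-\tfrac12.$$

The errors of $x$ and $x+C$ in $g$ are $|\alpha_g-\frac12|$ and $|\alpha_g+\frac12|$. Those of $x'$ and $x'-C$ are $|\alpha'_g+\frac12|$ and $|\alpha'_g-\frac12|$.

The cycle has exactly one other cell $f$ in the row of $e$, and it satisfies $C_f=1$ and $v_f>0$. The quota of $e$ rises, that of $f$ falls, and the other quotas on $C$ are unchanged. Since $C_g(x'_g-x_g)\ge1$, we get

$$\alpha'\ge\alpha,\qquad\alpha'\ne\alpha. \tag{12}$$

Let $x$ and $x'$ be strongly optimal. We claim that either $\alpha=0$ or $\max\alpha+\min\alpha>0$. Otherwise some cell $g$ has $\alpha_g=-A$, where $A:=\|\alpha\|_\infty>0$. Passing to $x+C$ then lowers the error $A+\frac12$ of $g$ and leaves all errors on $C$ at most $A+\frac12$. This contradicts strong optimality. Symmetrically, either $\alpha'=0$ or $\max\alpha'+\min\alpha'<0$. These two statements are incompatible with (12).

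Now let $x$ and $x'$ be unordered lexico minima. There are finitely many apportionments, so for a large enough $\nu>1$ both minimize the sum of the $\nu$-th powers of their errors. Put $\psi(t):=|t+\frac12|^\nu-|t-\frac12|^\nu$. Comparing with $x+C$ and $x'-C$ gives

$$\sum_g\psi(\alpha_g)\ge0\ge\sum_g\psi(\alpha'_g).$$

Since $\psi$ is strictly increasing, this contradicts (12). ∎

## 8 Comparison of the methods

The table collects the results on monotone and homogeneous methods. Errors refer to the fair shares, and $L=\min\{m,n\}-1$.

| Method | Vote matrices | Error |
|---|---|---|
| Any divisor method | positive | worst case at least $(m-1)(n-1)/2$ in the limit, even for arbitrarily large $\omega$ |
| Theorem 2 | supported in a planar graph, with fair shares | $<1$ |
| Theorem 3 | positive (totals $r_i\ge nL$, $p_j\ge mL$) | $<L$ if all shares are at least $L$ |
| Theorem 4 | positive, with all shares at least $T$ | $\le K$ |
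| Theorem 5 | positive | $\le K$ if $\omega\ge T+2\min\{m,n\}$ |

Theorems 1 and 5 apply to the same large-house instances. On these instances, the error of order $mn$ of divisor methods is thus not a consequence of monotonicity and homogeneity. Nor can an impossibility theorem derive from these two axioms an error that grows with $m$ and $n$ when all shares are large.

The methods of Theorems 3–5 depend on a numbering of the regions and parties. We do not claim for them the exactness, uniformity or completeness axioms of [3]. Theorems 4 and 5 are existence results, whose constants are far beyond any actual parliament. The main question left open is whether a monotone method can have bounded error on all vote matrices, including those with small shares or with an arbitrary pattern of zeros.
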